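# A Short Proof of Geometrical Convergence for Locally Low-Rank Matrix Modeling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the dual projected gradient descent (D-PGD) algorithm of Gu, Trzasko and Banerjee for locally low-rank (LLR) matrix denoising. Their main theorem gives geometrical convergence under a condition on the singular values at one optimal solution. Known routes to this theorem combine a regularity theorem for intersections of convex sets with an error estimate for a face of the feasible set. We give a short proof that uses only linear algebra and convexity. The objective gap dominates an explicit quadratic form, and one orthogonal projection followed by one weighted average turns any feasible point into a nearby optimal point. The rate is explicit, holds from the first iteration, and does not require a unique solution. The error bound of the original paper follows in a few lines.**

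## I. Introduction

Data matrices in medical imaging and recommendation systems are often better described by many low-rank submatrices than by a single low-rank model [1]–[3]. Let $Z\in\mathbb R^{n\times m}$ be a noisy matrix, and let $\mathcal G_1,\dots,\mathcal G_L$ be nonempty, possibly overlapping sets of rows. The LLR estimator solves

$$\min_X\ \frac12\|Z-X\|_F^2+\lambda\sum_{i=1}^L\|Q_iX\|_* ,\tag{1}$$

where $\lambda>0$, the matrix $Q_i$ selects the rows in $\mathcal G_i$, and $\|\cdot\|_*$ is the nuclear norm.

Gu, Trzasko and Banerjee [1] solve (1) by projected gradient descent on its dual. When groups overlap, the dual is not strongly convex and may have many solutions. Their main theorem [1, Theorem 6] nevertheless shows that each iteration reduces the objective gap by a fixed factor, provided that one solution satisfies a strict complementarity condition. Their proof is sketched through seven lemmas, and draws on Zhou and So [4], Hoffman [5], and Luo and Tseng [6].

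Shorter routes are available through quadratic growth. Drusvyatskiy and Lewis [7] streamlined the framework of [4], and Cui, Ding and Zhao [8] supplied the estimates needed for spectral functions. Ding and Udell [9] gave an elementary framework for conic programs, which was recently carried further by Ding, Lu and Yang [10]. Under strict complementarity, these works all write the optimal set as an intersection of convex sets and appeal to bounded linear regularity [11].

In this paper, we write down a nearby optimal solution by a formula instead. Two classical devices are used, and both are proved where they occur. One is averaging with a strictly feasible point, due to Robinson [12]. The other is comparing a gradient step with a point on the segment to a solution, due to Nesterov [13]. Our contribution is a construction that lets these two devices prove the whole theorem.

Section II contains the complete proof. Section III derives the other guarantees of [1] and corrects a misprint in the range of its rate constant. Section IV compares the proof with the alternatives, and Section V concludes.

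## II. Analysis of D-PGD for LLR Modeling

### A. Dual Projected Gradient Descent (D-PGD)

The dual variable is a tuple $Y=(Y_1,\dots,Y_L)$ with $Y_i\in\mathbb R^{|\mathcal G_i|\times m}$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of vectors, matrices and tuples, and $\|\cdot\|_2$ for the spectral norm. With $AY=\sum_iQ_i^TY_i$, the dual problem is

$$\min_{Y\in\Omega}\ f(Y)=\frac12\|Z-AY\|^2,\qquad \Omega=\{Y:\|Y_i\|_2\le\lambda\text{ for all }i\}.\tag{2}$$

Let $f^*$ be its optimal value and $\mathcal Y$ its optimal set. The diameter of $\Omega$ is at most $\rho=2\lambda\sqrt{Lm}$.

Let $d=d_{\max}$ be the largest number of groups sharing a row. The map $AA^T$ multiplies each row by the number of groups containing it, so $\|AD\|^2\le d\|D\|^2$ for all $D$. Since $f$ is quadratic,

$$f(W)=f(Y)+\langle\nabla f(Y),W-Y\rangle+\frac12\|A(W-Y)\|^2 .\tag{3}$$

D-PGD is the iteration $Y^{t+1}=(Y^t)^+$, where

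$$Y^+=\Pi\Big(Y-\frac1d\nabla f(Y)\Big)\tag{4}$$

and $\Pi$ is the Euclidean projection onto $\Omega$. The initial point in [1] is $Y^0=0$; we allow any $Y^0\in\Omega$.

The map $\Pi$ clips the singular values of each block at $\lambda$. Indeed, if $M=\sum_k\sigma_ku_kv_k^T$ is a singular value decomposition (SVD) and $C=\sum_k\min(\sigma_k,\lambda)u_kv_k^T$, then
$$\langle M-C,B-C\rangle=\sum_k(\sigma_k-\lambda)_+(u_k^TBv_k-\lambda)\le0\quad\text{whenever }\|B\|_2\le\lambda .$$

### B. Geometrical Convergence of D-PGD

The hypothesis of [1] is that some $Y^*\in\mathcal Y$, with $X^*=Z-AY^*$, satisfies

$$\lambda\text{ is not a singular value of }Y_i^*+Q_iX^*,\qquad i=1,\dots,L.\tag{5}$$

We begin with the shape of this solution. Put $G=-\nabla f(Y^*)$, so that $G_i=Q_iX^*$. Take a full SVD $Y_i^*+G_i=U_i\Sigma_iV_i^T$, with singular values $\sigma_{i1}\ge\sigma_{i2}\ge\cdots$. Let $r_i$ be the number of these that exceed $\lambda$, and set

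$$\delta=\min_{i,k}|\sigma_{ik}-\lambda|>0 .$$

From now on, the rows, columns and entries of any $i$-th block $W_i$ mean those of $U_i^TW_iV_i$. This fixed change of bases preserves inner products and spectral norms. Call the first $r_i$ rows together with the first $r_i$ columns the *border* of the block, and call the remaining submatrix its *corner*.

Optimality gives $Y^*=\Pi(Y^*+G)$. Hence $Y_i^*$ and $G_i$ are diagonal, with diagonal entries $\min(\sigma_{ik},\lambda)$ and $(\sigma_{ik}-\lambda)_+$ respectively. That is,

$$Y_i^*=\begin{pmatrix}\lambda I_{r_i}&0\\0&C_i\end{pmatrix},\qquad G_i=\begin{pmatrix}S_i&0\\0&0\end{pmatrix},\tag{6}$$

where $S_i$ is diagonal with diagonal entries at least $\delta$, and $\|C_i\|_2\le\lambda-\delta$ if the corner is nonempty.

Let $P$ keep the border of each block and set its corner to zero. Define the positive semidefinite quadratic form

$$q(D)=\frac12\|AD\|^2+\frac{\delta}{4\lambda}\|PD\|^2 .$$

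Its kernel is $\mathcal N=\{D:AD=0,\ PD=0\}$. Let $\mu$ be its smallest positive eigenvalue, so that $q(D)\ge\mu\operatorname{dist}(D,\mathcal N)^2$ for all $D$. Finally, put

$$K=\frac{(1+\rho/\delta)^2}{\mu}.$$

**Theorem 1:** *Suppose (5) holds. For every $Y\in\Omega$ there is a $\bar Y\in\mathcal Y$ such that*

$$\|Y-\bar Y\|^2\le K\,\big(f(Y)-f^*\big).\tag{7}$$

*Proof:* We first show that the objective gap dominates $q$. Let $k\le r_i$, and let $y$ be the $k$-th row or the $k$-th column of $Y_i$. The corresponding row or column of $Y_i^*$ is $\lambda e_k$. Since $\|y\|\le\lambda$,

$$\|y-\lambda e_k\|^2\le2\lambda\big(\lambda-(Y_i)_{kk}\big).$$

These rows and columns cover the border. Summing over them and using (6), we get

$$\|P(Y-Y^*)\|^2\le4\lambda\sum_i\sum_{k\le r_i}\big(\lambda-(Y_i)_{kk}\big)\le\frac{4\lambda}{\delta}\langle G,Y^*-Y\rangle,$$

where the second inequality holds because every summand is nonnegative. The expansion (3) around $Y^*$ now gives

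$$q(Y-Y^*)\le \frac12\|A(Y-Y^*)\|^2+\langle G,Y^*-Y\rangle=f(Y)-f^*.\tag{8}$$

Next, let $W$ be the orthogonal projection of $Y$ onto the affine space $Y^*+\mathcal N$, and let $\varepsilon=\|Y-W\|$. By (8), $\mu\varepsilon^2\le f(Y)-f^*$. Define

$$\bar Y=\frac{\delta W+\varepsilon Y^*}{\delta+\varepsilon}.\tag{9}$$

This point lies in $Y^*+\mathcal N$. Thus $f(\bar Y)=f^*$, and $\bar Y$ has the same borders as $Y^*$. By (6), it is feasible as soon as its nonempty corners have spectral norm at most $\lambda$. The corner of $W_i$ has spectral norm at most $\|W_i\|_2\le\lambda+\varepsilon$. So the corner of $\bar Y_i$ has spectral norm at most

$$\frac{\delta(\lambda+\varepsilon)+\varepsilon(\lambda-\delta)}{\delta+\varepsilon}=\lambda .\tag{10}$$

Therefore $\bar Y\in\mathcal Y$. Moreover,

$$\|Y-\bar Y\|\le\frac{\delta\|Y-W\|+\varepsilon\|Y-Y^*\|}{\delta+\varepsilon}\le\Big(1+\frac\rho\delta\Big)\varepsilon ,$$

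and squaring gives (7). ∎

We now prove the main theorem of [1].

**Theorem 2:** *Suppose (5) holds, and let $\eta=1+2dK$. For any $Y^0\in\Omega$ and all $t\ge0$, the D-PGD iterates satisfy*

$$f(Y^{t+1})-f^*\le\frac{\eta}{\eta+1}\big(f(Y^t)-f^*\big).\tag{11}$$

*In particular, $f(Y^t)$ converges geometrically to $f^*$.*

*Proof:* Let $Y\in\Omega$. Completing the square shows that $Y^+$ minimizes

$$h(W)=f(Y)+\langle\nabla f(Y),W-Y\rangle+\frac d2\|W-Y\|^2$$

over $\Omega$. By (3) and $0\le\|AD\|^2\le d\|D\|^2$, every $W\in\Omega$ satisfies

$$f(Y^+)\le h(Y^+)\le h(W)\le f(W)+\frac d2\|W-Y\|^2 .$$

Take $W=(1-s)Y+s\bar Y$, with $\bar Y$ from Theorem 1 and $s=1/(1+dK)$. Convexity of $f$, the bound (7), and $dKs\le1$ give

$$f(Y^+)-f^*\le\Big(1-s+\frac{dKs^2}{2}\Big)\big(f(Y)-f^*\big)\le\Big(1-\frac s2\Big)\big(f(Y)-f^*\big).$$

Since $1-s/2=\eta/(\eta+1)$, this is (11). ∎

Note that (5) is needed at one solution only. The iterates may converge to a different solution, at which it fails.

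## III. Further Properties of D-PGD Updates

Nothing in this section is needed for Theorem 2.

### A. Error Bound Property

The analysis in [1] passes through an error bound [1, Theorem 2] for the residual $R(Y)=\Pi(Y-\nabla f(Y))-Y$. Quadratic growth is known to imply such a bound [7, Corollary 3.6]. We include a direct derivation.

**Corollary 3:** *Suppose (5) holds. Then $\operatorname{dist}(Y,\mathcal Y)\le(1+dK)\|R(Y)\|$ for all $Y\in\Omega$.*

*Proof:* Write $R=R(Y)$ and $T=Y+R\in\Omega$. Let $\bar T\in\mathcal Y$ be the point that Theorem 1 assigns to $T$. Since $T$ is the projection of $Y-\nabla f(Y)$, we have $\langle\nabla f(Y)+R,T-\bar T\rangle\le0$. Also $\nabla f(T)=\nabla f(Y)+A^TAR$. Hence

$$\frac1K\|T-\bar T\|^2\le f(T)-f^*\le\langle\nabla f(T),T-\bar T\rangle\le\langle(A^TA-I)R,T-\bar T\rangle .$$

The eigenvalues of $A^TA-I$ lie in $[-1,d-1]$ and $d\ge1$, so $\|T-\bar T\|\le dK\|R\|$. Adding $\|Y-T\|=\|R\|$ proves the claim. ∎

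### B. Acceleration Scheme

The proof of Theorem 2 applies to one step from any feasible point. It therefore gives the following.

**Corollary 4:** *Suppose (5) holds. Then (11) holds for every sequence in $\Omega$ with $f(Y^{t+1})\le f((Y^t)^+)$ for all $t$.*

This covers the Adaptive Acceleration scheme of [1, Corollary 10], which keeps the better of a plain and an accelerated projected step. By (8), the denoised matrices $X^t=Z-AY^t$ satisfy $\frac12\|X^t-X^*\|^2\le f(Y^t)-f^*$, so they also converge geometrically.

### C. Range of the Rate Constant

Theorem 6 of [1] is printed with "$\eta\in(0,1)$", whereas its proof sets $\eta=2(1+\kappa)$ with $\kappa>0$. The intended assertion is that the factor $\eta/(\eta+1)$ lies in $(0,1)$, and this is what Theorem 2 proves. The printed range would force a factor below $1/2$, which is false in general.

To see this, take $m=1$, $L\ge4$, $n=L+1$, $\mathcal G_i=\{i,n\}$, $Z=e_1$ and $\lambda=2$. Then $d=L$ and $AA^TZ=Z$. The point $Y^*=A^TZ$ is feasible, with $X^*=0$ and $f^*=0$. Its blocks have singular value $0$ or $1$, so (5) holds. Starting from $Y^0=0$, induction gives

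$$Y^t=\big(1-(1-1/L)^t\big)Y^*,\qquad f(Y^t)=\frac12(1-1/L)^{2t}.$$

Each step multiplies the gap by exactly $(1-1/L)^2\ge9/16$. Letting $L$ grow shows that the factor must depend on the instance.

## IV. Alternative Proofs

### A. Proof by Error Bounds

The argument of [1], following [4], describes $\mathcal Y$ as the intersection of an affine space with a product of subdifferentials of the nuclear norm. It decouples the two sets, applies Hoffman's bound to the first, and bounds the variation of the second under perturbation. It then converts the result into a residual bound, and the residual bound into a rate. Section II uses none of these steps. In particular, it takes one SVD per block and never compares the singular vectors of two different matrices.

### B. Proof by Quadratic Growth and Linear Regularity

The simplest earlier route we know is to specialize [7, Theorem 4.2]. We share with it the goal of quadratic growth, and the splitting of the gap in (8) into a quadratic and a linear term. For problem (2), that route has four ingredients:

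1. a description of $\mathcal Y$ as the intersection of an affine space with the face of $\Omega$ exposed by $G$;
2. a proof that (5) places $Y^*$ in the relative interior of this face;
3. the bounded linear regularity theorem [11], which controls the distance to the intersection by the distances to the two sets;
4. quadratic growth of the linear term away from the face, called firm convexity in [7].

The last ingredient is a hypothesis in [7, Theorem 4.2]. It can be verified using the results on spectral functions in [8]. The conic analyses [9], [10] have a direct matrix estimate for the corresponding step over the semidefinite cone, but they still invoke linear regularity.

Our row and column inequality is a counterpart of that matrix estimate. It is the usual inequality for a Euclidean ball, applied one row or column at a time. The main saving comes from imposing all the linear equations at once, namely $AW=AY^*$ and $PW=PY^*$. On this affine space only the corner constraints remain, and $Y^*$ satisfies them with margin $\delta$. Robinson's averaging [12] then applies directly, and ingredients 1–3 are replaced by the formula (9) and the identity (10). This also gives an explicit constant when there are many solutions, whereas [9] makes its constants explicit when the solution is unique.

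The passage from quadratic growth to a linear rate is well known [7], [14], and we claim no novelty for it. The segment argument in Theorem 2 goes back to [13]; a recent version under quadratic growth appears in [15, Appendix B.3].

## V. Conclusions

We gave a self-contained proof that D-PGD converges geometrically for LLR denoising, under exactly the hypothesis of [1]. The gap $\delta$ around $\lambda$ is used twice. The singular values above $\lambda$ make the objective control the border of each block, and those below $\lambda$ leave room to restore feasibility in the corner. The error bound and the guarantee for adaptive acceleration follow from the same estimate.

## References

[1] Q. Gu, J. D. Trzasko, and A. Banerjee, "Scalable algorithms for locally low-rank matrix modeling," in *IEEE International Conference on Data Mining*, 2017. Statement numbers refer to this conference version.

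[2] E. J. Candès, C. A. Sing-Long, and J. D. Trzasko, "Unbiased risk estimates for singular value thresholding and spectral estimators," *IEEE Transactions on Signal Processing*, vol. 61, no. 19, pp. 4643–4657, 2013.

[3] J. Lee, S. Kim, G. Lebanon, Y. Singer, and S. Bengio, "LLORMA: Local low-rank matrix approximation," *Journal of Machine Learning Research*, vol. 17, no. 15, pp. 1–24, 2016.

[4] Z. Zhou and A. M.-C. So, "A unified approach to error bounds for structured convex optimization problems," *Mathematical Programming*, vol. 165, 2017. arXiv:1512.03518.

[5] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[6] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Annals of Operations Research*, vol. 46–47, pp. 157–178, 1993.

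[7] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Mathematics of Operations Research*, vol. 43, no. 3, 2018. Statement numbers refer to arXiv:1602.06661.

[8] Y. Cui, C. Ding, and X. Zhao, "Quadratic growth conditions for convex matrix optimization problems associated with spectral functions," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017. arXiv:1702.03262.

[9] L. Ding and M. Udell, "A strict complementarity approach to error bound and sensitivity of solution of conic programs," arXiv:2012.00183, 2022.

[10] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[11] H. H. Bauschke, J. M. Borwein, and W. Li, "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization," *Mathematical Programming*, vol. 86, pp. 135–160, 1999.

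[12] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM Journal on Control*, vol. 13, no. 2, pp. 271–273, 1975.

[13] Y. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, pp. 125–161, 2013.

[14] I. Necoara, Y. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Mathematical Programming*, vol. 175, 2019. arXiv:1504.06298.

[15] J. N. Kolzenburg and P. Richtárik, "An adaptive short-step variant of BroxGD with linear convergence under quadratic growth," arXiv:2611.11354, 2026.
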